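# Limits on Momentum in a Penalty Method for Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank of a positive semidefinite matrix can be minimized by penalizing its inner product with an auxiliary matrix. Shen and Mitchell solve the penalty problem by Fast PALM, a proximal alternating method with Nesterov's momentum. We construct a compact, strictly feasible instance of order 12 on which the unregularized method fails to converge from an open set of starting points. This happens for all constant step sizes and all penalty parameters $\rho\ge3$, with either sequential or simultaneous updates.

For sequential updates on compact spectrahedra, we find the exact threshold for this failure. If the momentum weight is $1-\Theta(k^{-p})$ with $0<p<1$, or is Nesterov's weight with $p=1$, the iterates converge whenever the Kurdyka–Łojasiewicz exponent is below $(2+p)/(2+2p)$. They can diverge at this exponent, where for general $p$ we allow a convex term in the objective. For sequential updates we also prove an iteration lower bound that holds for all momentum weights in $[0,1]$, on every pure rank minimization instance with a large penalty and a nearly optimal starting value.

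Keywords: rank minimization, penalty methods, alternating minimization, momentum

AMS Classification: 90C22, 90C26

## 1 Introduction to the Fast PALM Method

Low rank positive semidefinite matrices are sought in distance geometry, statistics and control. We consider the problem

$$\operatorname*{minimize}_{X\in\mathcal C}\quad \operatorname{rank}(X)+\psi(X).\tag{1}$$

Throughout, $\mathcal C$ is a nonempty compact intersection of $\mathbb S^n_+$ with an affine manifold, and $\psi$ is convex and Lipschitz on $\mathcal C$. Norms are Euclidean or Frobenius norms.

Starting from a complementarity formulation of Ding et al. [7], Shen and Mitchell [15] proposed the penalty problem

$$\operatorname*{minimize}_{X\in\mathcal C,\ U\in\mathcal U}\quad f(X,U):=n-\operatorname{tr}U+\psi(X)+\tfrac{\rho_X}{2}\|X\|^2+\rho\langle X,U\rangle,\tag{2}$$

where $\mathcal U=\{U:0\preceq U\preceq I\}$. Their penalty formulation has $\rho_X=0$, and they add the regularization term when setting up the algorithm. We call an instance *pure* if $\psi=0$ and $\rho_X=0$. The link with the rank is the identity

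$$\min_{U\in\mathcal U}\{n-\operatorname{tr}U+\rho\langle X,U\rangle\}=\sum_i\min\{1,\rho\lambda_i(X)\}.\tag{3}$$

Given $c,d>0$ and a feasible pair $(X^0,U^0)=(X^1,U^1)$, the iteration is

$$\begin{aligned}
X^{k+1}&=\operatorname*{argmin}_{X\in\mathcal C}\ f(X,U^k)+\tfrac c2\|X-X^k-\beta_k(X^k-X^{k-1})\|^2,\\
U^{k+1}&=\operatorname*{argmin}_{U\in\mathcal U}\ f(X^{k+\sigma},U)+\tfrac d2\|U-U^k-\beta_k(U^k-U^{k-1})\|^2.
\end{aligned}\tag{4}$$

We always take $\beta_k\in[0,1]$. The Fast PALM method of [15] uses Nesterov's weights $\beta_k=(k-2)/(k+1)$ for $k\ge2$; the value of $\beta_1$ is immaterial. The sequential order $\sigma=1$ is that of the proximal alternating linearized minimization (PALM) method of Bolte et al. [5]. The formulas printed in [15] have the simultaneous order $\sigma=0$. Shen and Mitchell observed a large gain from momentum, but their convergence discussion covers only $\beta_k=0$. The purpose of this paper is to determine how far a guarantee can be extended.

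Without momentum, sequential updates converge on semialgebraic problems by the Kurdyka–Łojasiewicz (KL) inequality [2, 5]. Pock and Sabach [14] extended this to weights bounded away from one; see also [11, 13]. They found that Nesterov's weights, which their theory excludes, gave a significant gain in practice. For convex problems, Jang and Ryu [12] and Boţ et al. [6] recently proved that the iterates of Nesterov's method converge. For smooth differential equations, Haraux and Jendoubi [10] proved convergence when the damping decays slowly enough relative to the Łojasiewicz exponent. We borrow the idea of this trade-off.

On the negative side, Bolte and Pauwels [4] constructed nonconvergent alternating minimization and mirror descent sequences. Their examples come from smooth interpolation rather than from semialgebraic data. Goujaud et al. [9] used cycles to rule out acceleration of the heavy ball method with constant parameters on smooth strongly convex functions.

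We show in Theorem 3 that (4) can diverge on a pure instance, for both orders and however small the steps are. The objective of such an instance is bilinear, and both feasible sets are spectrahedra. For Nesterov's weights the KL exponent of the example can be $3/4$, and Theorem 1 shows that every smaller exponent forces convergence when $\sigma=1$. For the same order, Theorem 2 gives a lower bound on the number of iterations that no choice of weights can avoid.

Both negative results have the same cause. Rotating the kernel of $X$ dissipates energy even when $\beta_k=1$, because $U$ lags behind. Motion with a fixed kernel is damped only by $1-\beta_k$. In our examples the iterates therefore follow a gradient flow in a degenerate metric, in which an infinite spiral can have finite length. This is a Hessian gradient flow in the sense of Alvarez et al. [1]. A related Bregman interpretation of the difference-of-convex algorithm is given by Faust et al. [8].

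Convergence is studied in Section 2, and the lower bound is proved in Section 3. The examples are constructed in Section 4 and their divergence is proved in Section 5.

## 2 Convergence of the Fast PALM Method

### 2.1 An Energy Identity

Let $F$ be $f$ plus the indicator function of $\mathcal C\times\mathcal U$. It is convex in each block, and $\partial F=\partial_XF\times\partial_UF$. Write $f_k=f(X^k,U^k)$ and

$$V_k=X^k-X^{k-1},\quad S_k=U^k-U^{k-1},\quad a_k=V_{k+1}-\beta_kV_k,\quad b_k=S_{k+1}-\beta_kS_k.$$

The optimality conditions for (4) are $-ca_k\in\partial_XF(X^{k+1},U^k)$ and $-db_k\in\partial_UF(X^{k+\sigma},U^{k+1})$. Hence, for feasible $X$ and $U$,

$$\begin{aligned}
B_k(X)&:=f(X,U^k)-f(X^{k+1},U^k)+c\langle a_k,X-X^{k+1}\rangle\ \ge\ \tfrac{\rho_X}2\|X-X^{k+1}\|^2,\\
B'_k(U)&:=f(X^{k+\sigma},U)-f(X^{k+\sigma},U^{k+1})+d\langle b_k,U-U^{k+1}\rangle\ \ge\ 0.
\end{aligned}\tag{5}$$

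Define

$$T_k=\tfrac c2\|V_k\|^2+\tfrac d2\|S_k\|^2,\qquad E_k=f_k+T_k,$$
$$R_k=B_k(X^k)+B_k'(U^k)+\tfrac c2\|a_k\|^2+\tfrac d2\|b_k\|^2.$$

**Proposition 1.** *For both orders,*

$$E_k-E_{k+1}=R_k+(1-\beta_k^2)T_k-(1-\sigma)\rho\langle V_{k+1},S_{k+1}\rangle.\tag{6}$$

*Proof.* Since the coupling is bilinear,

$$B_k(X^k)+B_k'(U^k)=f_k-f_{k+1}+(1-\sigma)\rho\langle V_{k+1},S_{k+1}\rangle-c\langle a_k,V_{k+1}\rangle-d\langle b_k,S_{k+1}\rangle.$$

Substitute $2\langle a_k,V_{k+1}\rangle=\|V_{k+1}\|^2-\beta_k^2\|V_k\|^2+\|a_k\|^2$ and the corresponding identity for $b_k$. ∎

### 2.2 Convergence Below a Threshold Exponent

**Definition 1.** The function $F$ has *KL exponent* $\theta\in[1/2,1)$ at a point with value $\bar f$ if, for some constant $C$, all nearby feasible points satisfy $(F-\bar f)_+^\theta\le C\operatorname{dist}(0,\partial F)$.

A semialgebraic function that is continuous on its closed domain has such an exponent at every stationary point [3]. By compactness, one exponent and one constant serve near any compact set of stationary points with a common value. This applies whenever $\psi$ is semialgebraic.

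**Proposition 2.** *Let $\sigma=1$. Then $T_k\to0$, $E_k$ decreases to a limit $f_\infty$, and every cluster point is stationary with value $f_\infty$. If $F$ has KL exponent $\theta$ at every cluster point, then for large $k$*

$$e_k:=E_k-f_\infty\le T_k+C(R_k+R_{k-1})^{1/(2\theta)}.\tag{7}$$

*Proof.* By (6), $E_k$ decreases and both $R_k$ and $(1-\beta_k^2)T_k$ tend to zero. Thus $V_{k+1}-V_k=a_k-(1-\beta_k)V_k\to0$. For each fixed $N$ it follows that $X^{k+N}-X^k=NV_k+o(1)$, so boundedness forces $V_k\to0$. Likewise $S_k\to0$. Passing to the limit in the optimality conditions gives stationarity.

Let $X^+$ minimize $f(X,U^k)+\frac c2\|X-X^k\|^2$ over $\mathcal C$, and put $t=\|X^+-X^k\|$. Then

$$ct^2\le f_k-f(X^+,U^k)=B_k(X^k)-B_k(X^+)+c\langle a_k,X^+-X^k\rangle\le R_k+\tfrac c2t^2.$$

So both $ct^2$ and $f_k-f(X^+,U^k)$ are at most $2R_k$. Moreover,

$$\bigl(c(X^k-X^+),\ \rho(X^+-X^k)-db_{k-1}\bigr)\in\partial F(X^+,U^k),$$

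and this subgradient has squared norm $O(R_k+R_{k-1})$. The points $(X^+,U^k)$ approach the cluster set, and the KL inequality at these points gives (7). ∎

**Theorem 1.** *Let $\sigma=1$ and $0<p\le1$. Assume $1-\beta_k\ge\alpha k^{-p}$ for large $k$, where $\alpha>0$, and $\alpha>1$ if $p=1$. Assume $F$ has KL exponent $\theta$ at every cluster point.*

*(a) We have $f_k-f_\infty\le e_k=O(k^{-s})$ for every $s>0$ with $s(2\theta-1)<1$, provided $s<2\alpha$ if $p=1$.*

*(b) We have $\sum\sqrt{R_k}<\infty$. In particular, $X^k$ converges if $\rho_X>0$.*

*(c) If $\theta<(2+p)/(2+2p)$, then $(X^k,U^k)$ converges.*

*Proof.* Choose $\gamma\in(0,1)$ with $\gamma(1-\beta_k^2)\ge s/k$ for large $k$, and put $x_k=k^se_k$. If $T_k\ge\gamma e_k$, then (6) gives $e_{k+1}\le(1-s/k)e_k$, so $x_{k+1}\le x_k$.

Otherwise, (6) and (7) give $e_{k-1}-e_{k+1}\ge\gamma'e_{k+1}^{2\theta}$ for a constant $\gamma'>0$. If also $x_{k+1}\ge1$, then for large $k$

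$$\frac{e_{k-1}}{e_{k+1}}\ge1+\gamma'(k+1)^{-s(2\theta-1)}\ge\Bigl(\frac{k+1}{k-1}\Bigr)^s.$$

In all cases $x_{k+1}\le\max\{1,x_k,x_{k-1}\}$, which proves (a).

By (6) and the Cauchy–Schwarz inequality,

$$\sum_{N\le k<2N}\sqrt{R_k}=O(N^{(1-s)/2}),\qquad\sum_{N\le k<2N}\sqrt{T_k}=O(N^{(1+p-s)/2}).$$

We can always take $s>1$, and under the hypothesis of (c) we can take $s>1+p$. Summing over $N=2^j$ and using (5) proves (b) and (c). ∎

## 3 A Lower Bound for Every Choice of Momentum

In this section the instance is pure, $0\notin\mathcal C$, and $\sigma=1$. Let $\nu$ be the minimum rank. Let $\lambda_*>0$ be the minimum over $\mathcal C$ of the $\nu$th largest eigenvalue, and assume $\rho\ge2/\lambda_*$. By (3), the minimum of $f$ is $\nu$, and every minimizer has $\operatorname{rank}X=\nu$.

**Proposition 3.** *If $E_k\le\nu+1/4$, then $\|S_{k+1}\|^2\le16R_k$.*

*Proof.* Since $f_{k+1}\le\nu+1/4$, identity (3) shows that each eigenvalue of $\rho X^{k+1}$ is at least $2$ or at most $1/4$. The matrix $U^{k+1}$ minimizes $\langle G,\cdot\rangle$ over $\mathcal U$, where $G=\rho X^{k+1}-I+db_k$.

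Suppose $d\|b_k\|\le1/4$. Then all eigenvalues of $G$ have modulus at least $1/2$, and $U^{k+1}$ is the projector $P$ onto the negative eigenspace of $G$. Therefore

$$R_k\ge\langle G,U^k-P\rangle\ge\tfrac12\bigl(\langle P,I-U^k\rangle+\langle I-P,U^k\rangle\bigr)\ge\tfrac12\|U^k-P\|^2.$$

If instead $d\|b_k\|>1/4$, then $R_k>1/(32d)$, while $\|S_{k+1}\|^2\le2T_{k+1}/d\le1/(2d)$. ∎

**Theorem 2.** *Under the assumptions of this section, suppose $\Delta:=f_1-\nu\le1/4$. For all $c,d>0$ and all weights $\beta_k\in[0,1]$, including adaptive and restarted ones,*

$$\|U^{k+1}-U^1\|^2\le16\,k\,\Delta.$$

*Proof.* Proposition 3 and (6) give $\sum_j\|S_{j+1}\|^2\le16\Delta$. Apply the Cauchy–Schwarz inequality. ∎

Moving $U$ a distance $D$ thus takes at least $D^2/(16\Delta)$ iterations. The bound does not involve $c$ or $d$, so it leaves room for momentum to compensate for small steps. It does not leave room for a square root gain in the condition number.

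For example, take $\rho=4$, $0<\eta\le1/16$ and

$$\mathcal C=\{\operatorname{diag}(Q,\eta Q_{22}):Q\in\mathbb S^2_+,\ \operatorname{tr}Q=1\}.$$

The unique solution has $Q=\operatorname{diag}(1,0)$. Start at $Q=xx^T$ and $U=\operatorname{diag}(I-xx^T,1)$, where $x=(\cos t,\sin t)$ and $\sin t\ne0$. Then $\Delta=4\eta\sin^2t$, and the squared distance to the optimal $U$ is $2\sin^2t$. Halving that distance takes at least $1/(128\eta)$ iterations.

Proposition 3 also restricts where divergence can occur.

**Corollary 1.** *Under the assumptions of this section, with weights as in Theorem 1, the iterates converge whenever $f_k\to\nu$.*

*Proof.* Proposition 3 and Theorem 1(b) show that $U^k$ converges to some $\bar U$. Cluster points of $X^k$ minimize the affine function $f(\cdot,\bar U)$ over $\mathcal C$. If there were two, then they and their midpoint would have rank $\nu$, so they would share a range. The line through them would leave $\mathcal C$ at a matrix of smaller rank, which is impossible. ∎

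## 4 A Family of Rank Minimization Problems

### 4.1 The Feasible Region

Identify $\mathbb R^2$ with $\mathbb C$, and set

$$\kappa=\frac{11+2i}{25},\qquad M(w)=\begin{bmatrix}1-\operatorname{Re}w&-\operatorname{Im}w\\-\operatorname{Im}w&1+\operatorname{Re}w\end{bmatrix}.$$

Thus $M(w)y=y-w\bar y$, and $M(w)$ has eigenvalues $1\pm|w|$. From now on $\rho\ge3$, $\rho_X=0$ and $0<\eta\le1$.

For $m=2^J$ with $J\ge1$, the pure instance $\mathrm P(m,\eta)$ has order $n=8+2J$. Its feasible matrices are the positive semidefinite block diagonal matrices with blocks

$$\begin{bmatrix}M(w)&\xi\\\xi^T&t_0\end{bmatrix},\quad
\begin{bmatrix}M(\kappa w)&2\xi\\2\xi^T&t'\end{bmatrix},\quad
\begin{bmatrix}1&t_{j-1}\\t_{j-1}&t_j\end{bmatrix}\ (1\le j\le J),\quad
[1-t'-t_J],\quad[\eta t_J],$$

where $\xi,w\in\mathbb R^2$ and $t',t_0,\dots,t_J\in\mathbb R$.

To reach every real $m\ge2$, we also use an instance $\mathrm P'(m,\eta)$ of order 7. It has $J=0$, omits the last block, and has $\psi(X)=\rho\eta t_0^m$. Both feasible regions are compact. Taking $\xi=w=0$ and all the scalar variables equal to $1/4$ gives a positive definite point.

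For $z=(\xi,w)$ with $|w|<1$, define

$$y_1=M(w)^{-1}\xi,\quad y_2=M(\kappa w)^{-1}\xi,\quad h=\xi^Ty_1,\quad\varphi=h+4\xi^Ty_2.$$

Let $X(z)$ be the matrix with $t_0=h$, $t'=4\xi^Ty_2$ and $t_j=t_{j-1}^2$. Order the coordinates so that the diagonal entries $t',t_0,\dots,t_J$, and $\eta t_J$ if present, come last. Then

$$X(z)=\begin{bmatrix}A&AY\\Y^TA&Y^TAY+\Gamma\end{bmatrix},\qquad A=\operatorname{diag}\bigl(M(w),M(\kappa w),I_J,1-t'-t_J\bigr).$$

The nonzero blocks of $Y=Y(z)$ are $y_1,2y_2,t_0,\dots,t_{J-1}$, in disjoint rows and columns. For $\mathrm P$, the only nonzero entry of $\Gamma$ is its last diagonal entry $\eta h^m$. For $\mathrm P'$, $\Gamma=0$.

For a matrix $u$ of the same size as $Y$, let $U(u)$ be the orthogonal projector onto the column space of $\left[\begin{smallmatrix}-u\\I\end{smallmatrix}\right]$. Multiplication gives $f(X(z),U(u))=J+5+\rho\Phi(z,u)$, where

$$\Phi(z,u)=\operatorname{tr}\bigl[(I+u^Tu)^{-1}(u-Y)^TA(u-Y)\bigr]+\eta h^m\omega(u).\tag{8}$$

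Here $\omega(u)$ is the last diagonal entry of $(I+u^Tu)^{-1}$ for $\mathrm P$, and $\omega=1$ for $\mathrm P'$.

### 4.2 Local Structure of the Penalty Formulation

Let

$$\mathcal Z=\{(X(0,w),U(0)):|w|\le3/5\}.$$

On $\mathcal Z$ we have $\rho A\succeq\frac65I$. By (3), $f\ge J+5$ at all feasible points near $\mathcal Z$. So $\mathcal Z$ consists of complementary pairs that are local minimizers of (2).

**Proposition 4.** *There is $\gamma_0>0$, independent of $\eta$, with the following property for feasible $(X,U)$ within $\gamma_0$ of $\mathcal Z$. If $\operatorname{dist}(0,\partial_XF)\le\gamma_0$, then $X$ has the form $X(z)$. If $\operatorname{dist}(0,\partial_UF)\le\gamma_0$, then $U$ has the form $U(u)$.*

*Proof.* Feasibility requires $t_0\ge h$, $t'\ge4\xi^Ty_2$ and $t_j\ge t_{j-1}^2$. Suppose one of these is strict, and lower the variable on its left at unit speed. This preserves feasibility for a short time, moves $X$ at bounded speed, and does not increase $\psi$. Since $U$ is near $U(0)$, it lowers $\langle X,U\rangle$ at rate at least $1/2$. Thus $\partial_XF$ is bounded away from zero.

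In the second case, $U$ minimizes $\langle G,\cdot\rangle$ over $\mathcal U$ for some $G$ near $\rho X(0,w)-I=\operatorname{diag}(\rho A-I,-I)$. Hence $U$ is the projector onto the negative eigenspace of $G$, which has the stated form. ∎

**Proposition 5.** *The function $F$ has KL exponent $1-1/(2m)$ at every point of $\mathcal Z$.*

*Proof.* We may assume $\operatorname{dist}(0,\partial F)\le\gamma_0$. The point is then $(X(z),U(u))$, and the chain rule gives $\|\nabla\Phi\|=O(\operatorname{dist}(0,\partial F))$.

Put $\ell=u-Y$. Differentiating (8) in $u$, and in the direction $\xi/|\xi|$ when $\xi\ne0$, gives

$$\|\ell\|=O\bigl(\|\nabla\Phi\|+|\xi|^{2m}\bigr),\qquad|\xi|^{2m-1}=O\bigl(\|\nabla\Phi\|+\|\ell\|\bigr).$$

So $\|\ell\|+|\xi|^{2m-1}=O(\|\nabla\Phi\|)$ near $\mathcal Z$. Finally, $\Phi=O(\|\ell\|^2+|\xi|^{2m})=O(\|\nabla\Phi\|^{2m/(2m-1)})$. ∎

### 4.3 The Limiting Flow

Let $Y_0$ be $Y$ with only the blocks $y_1$ and $2y_2$ retained, and let $A_0(z)=A(0,w)$. In complex notation,

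$$\nabla h=(2y_1,\ y_1^2),\qquad\nabla\varphi=(2y_1+8y_2,\ y_1^2+4\bar\kappa y_2^2),\qquad\nabla^2\varphi=2\,DY_0^*A_0DY_0.\tag{9}$$

In particular, $\varphi$ is convex on $\{|w|<1\}$. We will show that the rescaled iterates follow the flow

$$(2-\sigma)\frac{d}{d\tau}\nabla\varphi(z)=-\nabla(h^m)(z).\tag{10}$$

Put $\zeta=y_2/y_1$ and $\zeta_*=(3+i)/4$, so that $\bar\kappa\zeta_*=(7+i)/20$. For $y_1\ne0$ and $\zeta$ near $\zeta_*$, the pair $(y_1,\zeta)$ is a smooth coordinate system, with inverse

$$w=\frac{y_1}{\bar y_1}\cdot\frac{1-\zeta}{1-\kappa\bar\zeta},\qquad\xi=y_1-w\bar y_1.\tag{11}$$

Hence $DY_0$ is injective there. At $\zeta_*$ we have $|w|^2=5/17$, so $1/2<|w|<3/5$. For a small $\gamma_1>0$, define

$$K_0=\{|y_1|=1,\ |\zeta-\zeta_*|\le\gamma_1\},\qquad K=\{\tfrac12\le|y_1|\le2,\ |\zeta-\zeta_*|\le2\gamma_1\}.$$

On a compact neighborhood of $K$ we have $1/2<|w|<3/5$ and $\nabla^2\varphi\succ0$. By convexity, $\nabla\varphi$ is an injective immersion there, so it has a Lipschitz inverse.

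**Proposition 6.** *For small $\gamma_1$ there are $\tau_0,\gamma_2>0$ such that every solution of (10) starting in $K_0$ stays in the interior of $K$ for $0\le\tau\le2\tau_0$. For $\tau_0\le\tau\le2\tau_0$ it satisfies*

$$|y_1|\le1-2\gamma_2,\qquad|\zeta-\zeta_*|\le\gamma_1-2\gamma_2,\qquad\arg y_1(\tau)-\arg y_1(0)\ge2\gamma_2.$$

*Proof.* Change time by the factor $mh^{m-1}/(2-\sigma)$, which is bounded above and away from zero on $K$. By (9), the flow becomes

$$\dot y_1+4\dot y_2=-y_1,\qquad2y_1\dot y_1+8\bar\kappa y_2\dot y_2=-y_1^2.$$

Solving these equations gives

$$\frac{\dot y_1}{y_1}=-\frac{1-2\bar\kappa\zeta}{2(1-\bar\kappa\zeta)},\qquad\dot\zeta=\frac{4\zeta(1-2\bar\kappa\zeta)-1}{8(1-\bar\kappa\zeta)}.$$

At $\zeta_*$, the first expression equals $(-4+i)/17$. The second vanishes and has complex derivative $-(5+3i)/17$. For small $\gamma_1$, therefore, $|y_1|$ and $|\zeta-\zeta_*|$ decay exponentially, while $\arg y_1$ increases at a rate bounded away from zero. Choose $\tau_0$ small and then $\gamma_2$ small. ∎

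## 5 Divergence of the Fast PALM Method

### 5.1 Rescaling the Iteration

Fix $\sigma\in\{0,1\}$, $c,d>0$, $p\in(0,1]$ and $m\ge1+1/p$. Fix weights with $1-\beta_k=O(k^{-p})$. Replace $f$ by $(f-J-5)/\rho$ and $c,d$ by $c/\rho,d/\rho$. The iterates are unchanged, $f\ge0$ near $\mathcal Z$, and (6) holds with $1$ in place of $\rho$.

Let $z_k$ consist of the entries $(\xi,w)$ of $X^k$. Call an iterate *regular* if it equals $(X(z_k),U(u_k))$ for some $u_k$.

**Definition 2.** An index $k_0$ is *admissible at scale $r>0$* if iterates $k_0-1$ and $k_0$ are regular and

$$|y_1(z_{k_0})|=r,\qquad|\zeta(z_{k_0})-\zeta_*|\le\gamma_1,\qquad E_{k_0}\le2^m\eta r^{2m}.$$

Given such an index, put

$$\varepsilon=\eta r^{2m-2},\qquad\delta=\varepsilon r^{-2/p}=\eta r^{2(m-1-1/p)}.$$

For $r\le1$ we have $\varepsilon/r^2\le\delta$. In Sections 5.1–5.3, constants are independent of $r$, $\eta$ and $k_0$, and $o(1)$ tends to zero uniformly as $(r,\delta)\to0$.

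We rescale without changing symbols. Divide $\xi,u,V_k,S_k,a_k,b_k$ by $r$, divide all energies and function values by $r^2$, and leave $w$ alone. Then $z_{k_0}\in K_0$ and $E_{k_0}\le2^m\varepsilon$. Formula (8) becomes

$$\Phi_r(z,u)=\operatorname{tr}\bigl[(I+r^2u^Tu)^{-1}(u-Y_r)^TA_r(u-Y_r)\bigr]+\varepsilon h^m\omega(ru),$$

where $Y_r=Y_0+O(r)$ and $A_r=A_0+O(r)$. The rescaled matrices $X_r(z)=X(r\xi,w)/r$ and $U_r(u)=U(ru)/r$ satisfy

$$X_r(z)=\text{const}+L\xi+r^{-1}L'w+O(r),\qquad U_r(u)=\text{const}-\begin{bmatrix}0&u\\u^T&0\end{bmatrix}+O(r).\tag{12}$$

All four remainders are $O(r)$ in $C^3$, for $z$ near $K$ and bounded $u$. The maps $L,L'$ are fixed, linear and injective. The three nonconstant terms of $X_r$ occupy disjoint entries.

Write $\Delta z_k=z_{k+1}-z_k$ and $\Delta u_k=u_{k+1}-u_k$. Define the lag $g_k=u_k-Y_r(z_{k-1+\sigma})$, and set

$$q_k=\|\Delta z_k\|+\|\Delta u_k\|+\|g_k\|+\|g_{k+1}\|+\|a_k\|+\|b_k\|.$$

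### 5.2 Bounding the Steps

**Proposition 7.** *There are $\gamma_3,\gamma_4>0$ such that the following holds for small $r$ and $\delta$. Let $k_0$ be admissible at scale $r$, let $k_0<k_1\le k_0+2\tau_0/\varepsilon$, and suppose $z_k\in K$ for $k_0\le k<k_1$. Then the iterates from $k_0$ to $k_1$ are regular, and $W_k:=E_k+\gamma_3\|g_k\|^2$ satisfies*

$$W_k-W_{k+1}\ge\gamma_4q_k^2-O(\varepsilon^2)\qquad(k_0\le k<k_1).\tag{13}$$

*Moreover, $E_k=O(\varepsilon)$ for $k_0\le k\le k_1$, and $\sum_{k_0\le k<k_1}q_k^2=O(\varepsilon)$.*

*Proof.* We have $W_{k_0}=O(\varepsilon)$. We prove (13), and regularity of the next iterate, under the weaker hypothesis $W_k\le\sqrt\varepsilon$. Summing (13) then gives $W_{k+1}=O(\varepsilon)$, which closes the induction and gives the last assertions.

*The next iterate is regular and close.* The hypothesis makes $V_k$, $S_k$ and $u_k-Y_r(z_k)$ all $o(1)$. In the original units, iterates $k-1$ and $k$ are thus within $O(r)$ of a common point of $\mathcal Z$. That point is fixed by (4), and proximal maps are nonexpansive, so the next iterate is also within $O(r)$ of it. Proposition 4 and the optimality conditions show that the next iterate is regular.

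Comparing the minimizers in (4) with $X^k$ and $U^k$, and using $f\ge0$, gives $\frac c2\|a_k\|^2\le E_k$ and $\frac d2\|b_k\|^2\le2E_k$. Hence $q_k=o(1)$.

*The lag is controlled.* Restricting the subproblems to the parametrized matrices gives

$$\nabla_z\Phi_r(z_{k+1},u_k)+c\,DX_r(z_{k+1})^*a_k=0,\tag{14}$$
$$\nabla_u\Phi_r(z_{k+\sigma},u_{k+1})+d\,DU_r(u_{k+1})^*b_k=0.\tag{15}$$

Let $b_{12}$ denote the upper right block of a matrix $b$. By (12), equation (15) reads

$$A_0(z_{k+1})g_{k+1}=d\,(b_k)_{12}+o(\|g_{k+1}\|+\|b_k\|+\varepsilon).\tag{16}$$

So we can fix $\gamma_3>0$ with $2\gamma_3\|g_{k+1}\|^2\le\frac d4\|b_k\|^2+\varepsilon^2$.

*The energy decreases.* Put $P=DY_0(z_k)\Delta z_k$ and $\langle u,u'\rangle_A=\langle u,A_0(z_k)u'\rangle$. The quantity $B_k(X^k)$ is the value at $z_k$ minus the value at $z_{k+1}$ of

$$z\mapsto\Phi_r(z,u_k)+c\langle a_k,X_r(z)\rangle.$$

By (14), this function is stationary at $z_{k+1}$. Its Hessian on the segment between the two points is $2DY_0^*A_0DY_0+o(1)$. The same argument applies to $B'_k$ through (15). Also, $\langle V_{k+1},S_{k+1}\rangle$ is the mixed second difference of $\Phi_r$. Taylor's theorem therefore gives, with errors $o(q_k^2)$,

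$$B_k(X^k)=\|P\|_A^2,\qquad B'_k(U^k)=\|\Delta u_k\|_A^2,\qquad\langle V_{k+1},S_{k+1}\rangle=-2\langle P,\Delta u_k\rangle_A.$$

By (6),

$$\begin{aligned}
W_k-W_{k+1}\ge{}&\|P\|_A^2+\|\Delta u_k\|_A^2+2(1-\sigma)\langle P,\Delta u_k\rangle_A\\
&+\tfrac c2\|a_k\|^2+\tfrac d4\|b_k\|^2+\gamma_3(\|g_k\|^2+\|g_{k+1}\|^2)-\varepsilon^2-o(q_k^2).
\end{aligned}$$

Since $DY_0$ is uniformly injective on $K$, this proves (13) for $\sigma=1$.

For $\sigma=0$, the first line on the right is $\|P+\Delta u_k\|_A^2$. In this case

$$\Delta u_k=Y_r(z_k)-Y_r(z_{k-1})+g_{k+1}-g_k,$$

and (12) gives $\beta_k\Delta z_{k-1}=\Delta z_k+O(\|a_k\|)$. Consequently

$$(1+\beta_k)\Delta u_k=(P+\Delta u_k)+O(\|a_k\|+\|g_k\|+\|g_{k+1}\|)+o(q_k).$$

Thus $\Delta u_k$, and then $P$, are again controlled by the positive terms, and (13) follows. ∎

### 5.3 Following the Flow

**Proposition 8.** *Let $k_0\ge r^{-2/p}$ be admissible at scale $r$, with $r$ and $\delta$ small. Then there is an index $k'$, admissible at a scale $r'$, such that*

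$$\tau_0/\varepsilon\le k'-k_0\le2\tau_0/\varepsilon,\qquad r/2\le r'\le(1-\gamma_2)r,\qquad k'\ge(r')^{-2/p}.$$

*From $k_0$ to $k'$ the iterates are regular, $z_k\in K$, $E_k=O(\varepsilon)$, and $\arg y_1$ increases by at least $\gamma_2$ in total.*

*Proof.* Take $k_1$ as in Proposition 7. In (14), write

$$Y_r(z_{k+1})-u_k=Y_r(z_{k+1})-Y_r(z_{k-1+\sigma})-g_k.$$

Using (9), (12) and (16), we obtain for $k_0<k<k_1$

$$\begin{aligned}
&\nabla\varphi(z_{k+1})-\nabla\varphi(z_{k-1+\sigma})+\varepsilon\nabla(h^m)(z_k)\\
&\quad=-c\,\mathcal M(\Delta z_k-\beta_k\Delta z_{k-1})+H_k(S_k-\beta_{k-1}S_{k-1})+o(q_k+q_{k-1}+\varepsilon).
\end{aligned}\tag{17}$$

Here $\mathcal M=\operatorname{diag}(L^*L,\ r^{-2}L'^*L')$ and $H_kb=2d\,DY_0(z_k)^*b_{12}$. We claim that all partial sums of the right side are $o(1)$.

First, Proposition 7 and the Cauchy–Schwarz inequality give $\sum(q_k+\varepsilon)=O(1)$. This handles the error term.

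Next, replace the weights in (17) by one. The $\mathcal M$ terms telescope, and

$$\|\mathcal M\Delta z_k\|=O(\|V_{k+1}\|/r)=O(\sqrt\varepsilon/r)=O(\sqrt\delta).$$

For the $H_k$ terms, we have $H_{k+1}-H_k=O(q_k)$, $S_k=O(q_{k-1})$ for $k>k_0$, and $S_k=O(\sqrt\varepsilon)$ throughout. Summation by parts bounds their sum by $O(\sqrt\varepsilon)$.

Restoring the weights costs $O(\sqrt\varepsilon)+O\bigl(r^{-2}\sum(1-\beta_k)q_{k-1}\bigr)$. Since $k_0\ge r^{-2/p}$,

$$\sum_{k_0<k<k_1}(1-\beta_k)^2=O\Bigl(k_0^{-3p/2}\sum_{1\le j\le2\tau_0/\varepsilon}j^{-p/2}\Bigr)=O(r^3\varepsilon^{p/2-1}).$$

By the Cauchy–Schwarz inequality, this cost is $O(\sqrt\varepsilon)+O(r^{-1/2}\varepsilon^{p/4})=O(\delta^{p/4})$. The claim follows.

Summing (17) now gives, uniformly for $k_0\le j\le k_1$,

$$(2-\sigma)\bigl(\nabla\varphi(z_j)-\nabla\varphi(z_{k_0})\bigr)+\varepsilon\sum_{k_0\le k<j}\nabla(h^m)(z_k)=o(1).$$

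Let $z(\tau)$ solve (10) with $z(0)=z_{k_0}$. The points $z(\varepsilon(j-k_0))$ satisfy the same relation. Since $\nabla\varphi$ has a Lipschitz inverse near $K$, the discrete Gronwall inequality gives

$$z_j=z(\varepsilon(j-k_0))+o(1).$$

By Proposition 6 and compactness of $K_0$, it follows that $z_{k_1}\in K$ too. By induction, we may take $k_1=k_0+\lfloor2\tau_0/\varepsilon\rfloor$.

Because $\sum q_k^2=O(\varepsilon)$, some $k$ with $k_0+\tau_0/\varepsilon\le k<k_1$ has $q_k=O(\varepsilon)$. Put $k'=k+1$ and $r'=r|y_1(z_{k'})|$. Then $T_{k'}=O(\varepsilon^2/r^2)=o(\varepsilon)$ and $u_{k'}-Y_r(z_{k'})=O(\varepsilon)$. As $h\le\frac85|y_1|^2$ on $K$,

$$E_{k'}\le\varepsilon h(z_{k'})^m+o(\varepsilon)<2^m\varepsilon|y_1(z_{k'})|^{2m}.$$

In the original units this is the energy condition at scale $r'$. Proposition 6 gives the assertions about $\zeta$, $r'$ and $\arg y_1$. Finally, $k'\ge\tau_0\delta^{-1}r^{-2/p}\ge(2/r)^{2/p}\ge(r')^{-2/p}$ for small $\delta$. ∎

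### 5.4 The Counterexample

We now return to the original objective $f$.

**Theorem 3.** *Let $\sigma\in\{0,1\}$, $\rho\ge3$, $\rho_X=0$ and $c,d>0$. Let $\beta_k\in[0,1]$ satisfy $1-\beta_k=O(k^{-p})$, where $0<p\le1$. Consider $\mathrm P(m,\eta)$ or $\mathrm P'(m,\eta)$, where either*

- *$m>1+1/p$ and $\eta=1$, or*
- *$m=1+1/p$ and $\eta$ is sufficiently small, depending on $\rho,c,d$ and the weights.*

*There is a nonempty relatively open set of starting points in $\mathcal C\times\mathcal U$ from which $X^k$ does not converge. Its entries $w_k$ eventually stay in the annulus $1/2<|w|<3/5$ and wind around the origin infinitely often. All cluster points lie in $\mathcal Z$, where $F$ has KL exponent $1-1/(2m)$, and*

$$f_k-(J+5)=\Theta\bigl(k^{-m/(m-1)}\bigr).$$

*Proof.* In either case, $\delta$ is as small as Propositions 7 and 8 require at all sufficiently small scales $r$. Start from $(X(z_1),U(Y(z_1)))$, where $y_1(z_1)=r$ and $\zeta(z_1)=\zeta_*$. Index 1 is admissible, and in rescaled units $W_1=E_1\le(8/5)^m\varepsilon$.

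Let $N=\lceil(2/r)^{2/p}\rceil$, so $N\varepsilon=O(\delta)$. While $z_k$ remains in $K$ and $k\le N$, Proposition 7 bounds its total movement by $O(\sqrt{N\varepsilon})=o(1)$. So it remains in $K$ up to time $N$, and $z_N=z_1+o(1)$. By (13), $E_N\le W_1+o(\varepsilon)$. Thus $N$ is admissible at a scale $r_1=r(1+o(1))$, with $N>r_1^{-2/p}$ and with strict inequalities in Definition 2.

The first $N$ iterates depend continuously on the starting point. For all nearby starting points, Proposition 4 shows that iterates $N-1$ and $N$ are regular, and the strict inequalities persist at a nearby scale. This gives the open set.

For any such starting point, apply Proposition 8 repeatedly. We obtain consecutive time intervals with scales $r_j$ satisfying $1/2\le r_{j+1}/r_j\le1-\gamma_2$. The iterates therefore approach $\mathcal Z$. Each interval increases $\arg y_1$ by at least $\gamma_2$, through small steps, while $\zeta$ stays near $\zeta_*$. By (11), $w_k$ stays in the annulus and its continuously tracked argument tends to infinity. Hence $X^k$ has no limit. Proposition 5 gives the exponent.

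On interval $j$, formula (8) and the energy bound give $f_k-(J+5)=\Theta(r_j^{2m})$. This interval has length $\Theta(r_j^{2-2m})$. The scales decrease geometrically with bounded ratios, so $k=\Theta(r_j^{2-2m})$ on it for large $j$. This gives the rate. ∎

**Corollary 2.**

*(a) With Nesterov's weights, the method diverges from an open set on the pure instance $\mathrm P(4,1)$ of order 12, for all $c,d>0$, all $\rho\ge3$ and both orders. The objective gap is $\Theta(k^{-4/3})$.*

*(b) Let $\sigma=1$, and take Nesterov's weights with $p=1$, or $1-\beta_k=\Theta(k^{-p})$ with $0<p<1$. Having KL exponent $\theta$ at all cluster points guarantees convergence on every problem (2) if and only if $\theta<(2+p)/(2+2p)$. For Nesterov's weights, divergence at $\theta=3/4$ occurs on a pure instance of order 10.*

*(c) Let $\sigma=1$. If $1-\beta_k\ge k^{-o(1)}$, the iterates converge on every pure instance. If $1-\beta_k=O(k^{-p})$ for some $p>0$, they diverge on some pure instance.*

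*Proof.* Part (a) is Theorem 3 with $p=1$ and $m=4$. For (b), combine Theorem 1(c) with Theorem 3 for $\mathrm P'(1+1/p,\eta)$, or for $\mathrm P(2,\eta)$ when $p=1$. For (c), a pure instance has some exponent $\theta<1$ on the cluster set, so Theorem 1(c) applies with $p$ small enough. For the divergence, we may assume $p\le1$ and take $\mathrm P(2^J,1)$ with $2^J>1+1/p$. ∎

## 6 Conclusions

The convergence guarantee of PALM does not extend to Fast PALM on the penalty formulation of rank minimization. Compactness, the Slater condition and small constant steps do not restore it. For sequential updates with Nesterov's weights, the exact requirement on the KL exponent is $\theta<3/4$.

The examples also show that the rate exponent $1/(2\theta-1)$ in Theorem 1(a) is best possible at and above the threshold, since it equals $m/(m-1)$. With Nesterov's weights, no rate $O(k^{-s})$ with $s>1$ holds on all pure instances, for either order.

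The regularization term of [15] has a structural role. For sequential updates with Nesterov's weights and convex semialgebraic $\psi$, any $\rho_X>0$ makes $X^k$ converge. Convexity is needed here, because $\psi=-\frac{\rho_X}2\|X\|^2$ cancels the term and brings back the example.

The cluster points in our examples are local minimizers of (2) but do not have minimum rank. By Corollary 1, this is unavoidable for pure instances with sequential updates, weights as in Theorem 1, and a large penalty. We have not proved Theorems 1 and 2 for simultaneous updates. We also do not know whether $U^k$ can diverge when $\rho_X>0$, or whether divergence can occur in Euclidean distance matrix completion.
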